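\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\TM{{\mathcal T}}
\def\VM{{\mathcal V}}
\def\WM{{\mathcal W}}
\def\err{\mathrm{err}}

\title{Acceleration in the Mean:\\ The Round Complexity of Distributed Sub-sampled Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed second-order methods average Newton directions that workers compute from small samples of the Hessian. Averaging removes variance but not inversion bias, and the standard bias corrections need a local sample larger than the effective dimension. It has been unclear how much additional workers can help below this threshold. We answer this question for quadratic objectives with condition number $\kappa$. With $q$ workers, each using $s\le\kappa$ samples per round, the optimal number of rounds to reach accuracy $\epsilon$ is
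\[
\Theta\left(1+\sqrt{\frac{\kappa}{s\cdot\min\{s,\log(eq)\}}}\,\log\frac1\epsilon\right).
\]
Earlier methods need order $\sqrt{\kappa/s}\,\log(1/\epsilon)$ rounds for every $q$. In our method each worker runs a momentum iteration that is accelerated only in expectation, and the server removes its variance by averaging. The lower bound holds for all linear-span methods with unlimited local computation. We also obtain matching bounds for $s>\kappa$, the local sample size needed for a single round, and the smallest inversion bias attainable under a second-moment budget.
\end{abstract}

\section{Introduction}

Training a learning model usually means minimizing an average of losses. For ridge regression, and for the sub-problem solved in each step of Newton's method, the losses are quadratic:
\begin{equation}\label{eq:prob}
\min_{x\in\RB^d}F(x)=\EB_i f_i(x),\qquad f_i(x)=\tfrac12x^TA_ix-a_i^Tx .
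\end{equation}
Here $i$ is a random training sample and $A=\EB A_i$ is the Hessian. If $F$ is $\mu$-strongly convex and each $f_i$ is convex and $L$-smooth, the condition number is $\kappa=L/\mu$.

On a distributed system the main cost is the number of communication rounds. Accelerated gradient descent needs $O(\sqrt\kappa\log(1/\epsilon))$ of them. Second-order methods try to save rounds by local computation. The server broadcasts the gradient, each of $q$ workers turns it into an approximate Newton direction using $s$ sampled Hessians, and the server averages the results \cite{shamir,giant,bullins}.

The obstacle is \emph{inversion bias}: the inverse of a sampled Hessian does not have mean $A^{-1}$. A sequence of papers corrects this bias by reweighting or by changing the local regularizer \cite{dm,dbpm,dldm,romanov}. Their guarantees are designed for samples larger than the dimension or the effective dimension of the Hessian, and for ridge regression the latter can be of order $\kappa$. Recently, Subedi et al.\ \cite{subedi} studied sketches below this threshold. They showed that shifted inverses keep a bias that no number of workers removes, and they reduced that bias under conditions on the spectrum.

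For $s\le\kappa$, the best worst-case bound we know is $\tilde O(\sqrt{\kappa/s}\,\log(1/\epsilon))$ rounds \cite{lee,hendrikx}. It uses the sample of one machine at a time and does not improve with $q$. For randomly partitioned data, Lee et al.\ \cite{lee} proved a lower bound that matches it up to logarithmic factors, including factors in the number of machines. A similar gap appears in stochastic optimization with intermittent communication \cite{woodworth}. The value of having many workers lies entirely inside such factors. Can many small samples give a better rate than one, and if so, by how much?

Our answer starts from an idea of Ye and Zhang \cite{yezhang}. They add momentum to a Newton-type iteration whose approximate Hessian $H$ is regularized and redrawn at every step, and they ask only that
\begin{equation}\label{eq:yz}
(1-\pi)A^{-1}\preceq\EB[H^{-1}]\preceq A^{-1}.
\end{equation}
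The \emph{expected} iterate then follows a deterministic momentum recursion, and its rate improves from $\pi$ to about $1-\sqrt{1-\pi}$. Loizou and Richt\'arik \cite{loizou} proved a similar statement for the stochastic heavy ball method. Such a statement does not control a single run, and momentum can fail to accelerate in mean square \cite{kidambi}. An average of many independent runs, however, is close to the expected iterate.

We therefore let each worker spread its sample over $k$ steps. A batch of size about $s/k$ gives $1-\pi\approx s/(k\kappa)$. Without momentum, $k$ steps reduce the logarithm of the bias by about $s/\kappa$, whatever $k$ is. With momentum they reduce it by about $k\sqrt{1-\pi}\approx\sqrt{sk/\kappa}$. We show that the second moment grows by at most an absolute constant per step, so $q$ workers can afford $k\approx\log q$. We then show that no linear-span method does better.

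To state the results, define
\begin{equation}\label{eq:Gamma}
\ell=\log\big(eq\max\{1,s/\kappa\}\big),\qquad
\Gamma=\min\left\{\frac{s}{\sqrt\kappa},\ \sqrt{\frac{s\ell}{\kappa}},\ \ell\right\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We give a method with expected relative error at most $2e^{-cT\Gamma}$ after $T$ rounds (Theorem~\ref{thm:upper}). In each round a worker performs $s$ sampled Hessian-vector products, stores $O(1)$ vectors and sends one vector. The bound does not depend on $d$.
\item We prove that every linear-span method has worst-case error at least $e^{-CT\Gamma}$ (Theorem~\ref{thm:lower}). This determines the number of rounds up to an absolute constant for all $q$, $s$, $\kappa$ and $\epsilon$; see Table~\ref{tb:rates}.
\item We determine the local sample size needed to obtain an accurate Newton step in one round (Corollary~\ref{cor:rounds}). For $s\le\kappa$ we also find the optimal trade-off between inversion bias and second moment among \emph{all} estimators of $A^{-1}$ (Corollary~\ref{cor:bias}).
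\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal number of rounds, up to constant factors and an additive $1$. In the last two rows $\ell=\Theta(\log(eq))$. The first row is the large-sample regime, where the cited bias corrections apply.}
\label{tb:rates}
\begin{tabular}{ll}
\toprule
Regime & Rounds\\
\midrule
$\ell\le s/\kappa$ & $\log(1/\epsilon)/\log(eqs/\kappa)$\\
$s/\kappa\le\ell\le s$ & $\sqrt{\kappa/(s\log(eq))}\,\log(1/\epsilon)$\\
$s\le\ell$ & $(\sqrt\kappa/s)\log(1/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools come from statistics. Chebyshev polynomials give a similar logarithmic gain in support-size estimation \cite{wuyang}. Kong and Valiant \cite{kong} replace an inverse covariance by an unbiased estimate of a polynomial, and Lu \cite{lu} finds the minimax rate for a related scalar functional. Our lower bound combines truncated likelihood ratios \cite{brennan} with a complex-analytic argument of the kind used in population recovery \cite{moitra,psw}.

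\section{Notation and Preliminaries}

We first fix notation and assumptions, and then describe the class of distributed methods.

\subsection{Notation}
For a positive definite matrix $M$, let $\|x\|_M^2=x^TMx$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Logarithms are natural, and $c,C,C_0,C_1,\dots$ are positive absolute constants, which we do not try to optimize. The Chebyshev polynomial of degree $j$ is $\TM_j$. All methods start at $0$. The minimizer is $x^*\neq0$, and the relative error is
\[
\err(x)=\frac{F(x)-F(x^*)}{F(0)-F(x^*)}=\frac{\|x-x^*\|_A^2}{\|x^*\|_A^2}.
\]

\subsection{Assumptions}
The matrices $A_i$ are symmetric. The constants $\mu$ and $L$ below are known. Throughout, $\kappa=L/\mu\ge2$, $s\ge2$ and $q\ge1$.

\paragraph{Assumption 1} $A\succeq\mu I$.

\paragraph{Assumption 2} $\EB[A_i^2]\preceq LA$.

\medskip\noindent
Assumption 2 implies $A\preceq LI$, because $A^2\preceq\EB[A_i^2]$. It holds whenever $0\preceq A_i\preceq LI$. For the ridge Hessian $A=X^TX+\mu I$, it holds with $L=\|X\|_F^2+\mu$ if rows are sampled in proportion to their squared norms. It holds with $L=3\|X\|_F^2+2\mu$ if each sample is one row of a Gaussian sketch of $X$.

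\subsection{Span Methods}
In every round each worker draws $s$ fresh independent samples, and it works only with those. As in earlier lower bounds for distributed optimization \cite{arjevani,lee}, we describe a method by the vectors it can generate.

\begin{definition}\label{def:span}
Let $\VM_0=\{0\}$. In round $t$ the server forms
\[
\WM_t=\VM_{t-1}+\mathrm{span}\{\nabla F(x):x\in\VM_{t-1}\}.
\]
Each worker forms the smallest subspace that contains $\WM_t$ and that, for each of its $s$ samples $i$, contains $a_i$ and is invariant under $A_i$. Let $\VM_t$ be the sum of these $q$ subspaces. A $T$-round \emph{span method} is any method whose output lies in $\VM_T$.
\end{definition}

A finite-dimensional subspace that is invariant under an invertible matrix is also invariant under its inverse. Hence the definition covers regularized Newton steps, proximal steps and exact local minimization. Any number of vectors may be exchanged, and their coefficients may depend on the whole instance. In particular, reweighted averages and line searches are allowed.

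\section{Accelerated Averaged Newton}\label{sec:server}

We begin with the server. It sends out a gradient $g$ and receives the averaged direction $\bar Pg$, where the random matrix $\bar P$ is drawn independently in each round. Suppose that $G=\EB\bar P$ is symmetric positive definite and that
\begin{equation}\label{eq:var}
\EB\|(\bar P-G)g\|_{G^{-1}}^2\le v\|g\|_G^2\qquad\text{for all }g .
\end{equation}
If $G$ is close to $A^{-1}$, the server takes the plain step
\begin{equation}\label{eq:plain}
x^{(t+1)}=x^{(t)}-\bar P\nabla F(x^{(t)}).
\end{equation}
Otherwise it uses momentum. Starting from $x^{(0)}=z^{(0)}=0$, it sets
\begin{equation}\label{eq:mom}
\left\{
\begin{aligned}
y^{(t)}&=(x^{(t)}+\tau z^{(t)})/(1+\tau),\\
x^{(t+1)}&=y^{(t)}-h\,\bar P\nabla F(y^{(t)}),\\
z^{(t+1)}&=(1-\tau)z^{(t)}+\tau y^{(t)}-(\tau/m)\,\bar P\nabla F(y^{(t)}).
\end{aligned}
\right.
\end{equation}
Either update costs one round, and neither requires knowledge of $G$.

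\subsection{Theoretical Analysis}

\begin{lemma}\label{lem:server}
Let Condition~\eqref{eq:var} hold.
\begin{enumerate}
\item If $(1-\delta)A^{-1}\preceq G\preceq(1+\delta)A^{-1}$, then iteration~\eqref{eq:plain} satisfies
\[
\EB\,\err(x^{(T)})\le\big(\delta^2+(1+\delta)^2v\big)^T.
\]
\item If $mA^{-1}\preceq G\preceq2A^{-1}$ with $m>0$, then iteration~\eqref{eq:mom} with $h=\frac1{2(1+v)}$ and $\tau=\frac{\sqrt{m/2}}{1+v}$ satisfies
\[
\EB\,\err(x^{(T)})\le2(1-\tau)^T.
\]
\end{enumerate}
\end{lemma}

The second part is the known acceleration under a strong growth condition \cite{vaswani}, applied in the metric $G^{-1}$. We include a proof in Appendix~\ref{app:server}. The lemma shows that the workers should make $G$ as close to $A^{-1}$ as they can, subject to $v=O(1)$. A single worker may therefore have relative variance of order $q$.

\section{Sub-sampled Newton Accelerated in the Mean}\label{sec:local}

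We now construct the direction returned by one worker.

\subsection{A Matrix-free Regularized Inverse}

Fix a batch size $b\ge1$ and put $M=A+(L/b)I$. We approximate $M^{-1}$ by a stochastic Neumann series \cite{lissa} with iterate averaging \cite{bach}. Given $g$ and independent sampled Hessians $A_0,\dots,A_{b-1}$, define a random matrix $Q$ by
\begin{equation}\label{eq:Q}
w_0=0,\qquad w_{j+1}=w_j+\frac1L(g-A_jw_j),\qquad Qg=\frac1{2b}\sum_{j=1}^bw_j .
\end{equation}
Let $\hat A$ denote an average of $b$ independent sampled Hessians.

\begin{lemma}\label{lem:Q}
Let Assumptions 1 and 2 hold. Then $\bar Q=\EB Q$ is a polynomial in $A$, and
\[
\tfrac14M^{-1}\preceq\bar Q\preceq M^{-1}.
\]
Moreover, for all vectors $g$ and $u$,
\[
\EB\|Qg\|_M^2\le3\|g\|_{M^{-1}}^2,\qquad \EB\|\hat Au\|_{M^{-1}}^2\le2\|u\|_M^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:Q}. The first statement is Condition~\eqref{eq:yz} with $Q$ in place of $H^{-1}$ and $1-\pi=b/(4(b+\kappa))$. The second shows that a preconditioned step increases the mean square of the $M$-norm by at most a constant factor.

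\subsection{The Local Iteration}

Algorithm~\ref{alg:local} applies momentum to the Newton system $Au=g$. It uses the Chebyshev weights of Golub and Varga \cite{golub}. A worker cannot multiply by $A$, so the residual is sub-sampled as well as the preconditioner. The algorithm uses $2kb$ samples, each in a single Hessian-vector product. Its output is $Pg$ for a random matrix $P$.

\begin{algorithm}[tb]
\caption{Local direction with $k$ steps and batch size $b$.}
\label{alg:local}
\begin{algorithmic}[1]
\STATE {\bf Input:} a vector $g$ and integers $k,b\ge1$.
\STATE Set $\gamma=k\sqrt{b/(b+\kappa)}$, $\ \theta=\max\{1,\gamma^2\}/(4k^2)$, $\ \sigma=\frac{1+\theta}{1-\theta}$, $\ \eta=\frac2{1+\theta}$.
\STATE Set $u_{-1}=u_0=0$, $\ \omega_0=1$, and $\omega_j=1+\TM_{j-1}(\sigma)/\TM_{j+1}(\sigma)$ for $j\ge1$.
\FOR{$j=0,\dots,k-1$}
\STATE Draw independent copies $\hat A_j$ of $\hat A$ and $Q_j$ of $Q$ from fresh samples.
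\STATE $u_{j+1}=\omega_j\big(u_j+\eta\,Q_j(g-\hat A_ju_j)\big)+(1-\omega_j)u_{j-1}$.
\ENDFOR
\STATE {\bf Output:} $u_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
Let Assumptions 1 and 2 hold, and put $\delta=1/\cosh(\max\{1,\gamma\})\le2/3$. Then $G=\EB P$ is symmetric, and
\begin{gather}
(1-\delta)\min\{1,\gamma^2\}\,A^{-1}\preceq G\preceq(1+\delta)A^{-1},\label{eq:mean}\\
\EB\|Pg\|_{G^{-1}}^2\le e^{11k}\|g\|_G^2\qquad\text{for all }g.\label{eq:second}
\end{gather}
\end{theorem}

\begin{proof}
Since $\gamma\le k$, we have $0<\theta\le1/4$. Also $\eta\le2$ and $1\le\omega_j\le2$.

We first compute the mean. The objects $Q_j$, $\hat A_j$ and $(u_j,u_{j-1})$ are independent, so
\[
\EB u_{j+1}=\omega_j\big(\EB u_j+\eta\,\bar Q(g-A\,\EB u_j)\big)+(1-\omega_j)\EB u_{j-1}.
\]
Hence $A^{-1}g-\EB u_j=r_j(\bar QA)A^{-1}g$, where $r_{-1}=r_0=1$ and
\[
r_{j+1}(\xi)=\omega_j(1-\eta\xi)r_j(\xi)+(1-\omega_j)r_{j-1}(\xi).
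\]
For $j\ge1$ we have $\omega_j=2\sigma\TM_j(\sigma)/\TM_{j+1}(\sigma)$. The Chebyshev recurrence therefore gives
\[
r_k(\xi)=\frac{\TM_k(\sigma(1-\eta\xi))}{\TM_k(\sigma)},\qquad G=\big(I-r_k(\bar QA)\big)A^{-1}.
\]
All matrices in this formula are functions of $A$, so $G$ is symmetric.

Because $\operatorname{arccosh}\sigma=\log\frac{1+\sqrt\theta}{1-\sqrt\theta}\ge2\sqrt\theta$, we have $\TM_k(\sigma)\ge1/\delta$. The map $\xi\mapsto\sigma(1-\eta\xi)$ sends $[\theta,1]$ onto $[-1,1]$, so $|r_k|\le\delta$ on $[\theta,1]$. On $[0,\theta]$ the polynomial $r_k$ is positive and convex, with $r_k(0)=1$ and $r_k(\theta)\le\delta$. Thus
\begin{equation}\label{eq:poly}
(1-\delta)\min\{1,\xi/\theta\}\le1-r_k(\xi)\le1+\delta\qquad(0\le\xi\le1).
\end{equation}
By Lemma~\ref{lem:Q}, the eigenvalues of $\bar QA$ lie between $b/(4(b+\kappa))=\gamma^2/(4k^2)$ and $1$. This proves~\eqref{eq:mean}. Since $\min\{1,\xi/\theta\}\ge\xi$, Eqn.~\eqref{eq:poly} also gives
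\begin{equation}\label{eq:GM}
G\succeq(1-\delta)\bar Q\succeq\tfrac1{12}M^{-1}.
\end{equation}

We now bound the second moment. Assume $\|g\|_{M^{-1}}=1$ and put $N_j=(\EB\|u_j\|_M^2)^{1/2}$. By independence and Lemma~\ref{lem:Q},
\[
\big(\EB\|Q_j(g-\hat A_ju_j)\|_M^2\big)^{1/2}\le\sqrt3\,(1+\sqrt2N_j).
\]
Hence $N_0=0$, $N_1\le2\sqrt3$, and
\[
N_{j+1}\le(2+4\sqrt6)N_j+N_{j-1}+4\sqrt3 .
\]
Induction gives $N_j\le13^j$. Using~\eqref{eq:GM} twice, we obtain for every $g$
\[
\EB\|Pg\|_{G^{-1}}^2\le12\cdot169^k\|g\|_{M^{-1}}^2\le144\cdot169^k\|g\|_G^2\le e^{11k}\|g\|_G^2 .\qedhere
\]
\end{proof}

If $1\le k\le s/2$ and $b=\lfloor s/(2k)\rfloor$, then $b\ge s/(4k)$, and so
\begin{equation}\label{eq:gamma}
\gamma\ge\tfrac1{\sqrt8}\min\big\{k,\sqrt{sk/\kappa}\big\}.
\end{equation}
Thus the bias guarantee improves with $k$ at a fixed sample size. We take $k$ as large as the number of workers permits.

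\begin{theorem}\label{thm:upper}
Let Assumptions 1 and 2 hold. There is a span method such that, for all $T\ge1$,
\[
\EB\,\err(x^{(T)})\le2e^{-cT\Gamma}.
\]
In each round it evaluates one gradient of $F$, and each worker performs at most $s$ sampled Hessian-vector products and returns one vector.
\end{theorem}

\begin{proof}
Let every worker run Algorithm~\ref{alg:local} with
\[
k=\min\big\{\lfloor s/2\rfloor,\lceil\log(eq)/13\rceil\big\},\qquad b=\lfloor s/(2k)\rfloor .
\]
The average $\bar P$ of the $q$ independent copies of $P$ satisfies~\eqref{eq:var} with $v=e^{11k}/q$. Since $13k\le14+\log q$, we have $v\le e^{14-2k}$.

If $\gamma\ge16$, the server uses~\eqref{eq:plain}. Here $\delta\le2e^{-\gamma}$ and $k\ge\gamma$, so
\[
\delta^2+(1+\delta)^2v\le(4+3e^{14})e^{-2\gamma}\le e^{-\gamma}.
\]
If $\gamma<16$, it uses~\eqref{eq:mom} with $m=\min\{1,\gamma^2\}/3$. Since $v\le e^{12}$, we have $\tau\ge c\gamma$. In both cases Lemma~\ref{lem:server} gives the error bound $2e^{-cT\gamma}$. By~\eqref{eq:gamma} and $k\ge\min\{s,\log(eq)\}/13$, the number $\gamma$ is at least a constant multiple of
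\[
\Gamma_0(q,s)=\min\left\{\frac s{\sqrt\kappa},\ \sqrt{\frac{s\log(eq)}\kappa},\ \log(eq)\right\}.
\]

Put $\beta=s/\kappa$. If $\beta\le eq$, then $\ell\le2\log(eq)$ and $\Gamma\le2\Gamma_0(q,s)$, which proves the claim.

If $\beta>eq$, then $\Gamma\le\ell\le2\log\beta$. Let each worker simulate $q'=\lfloor\sqrt\beta\rfloor$ workers with $s'=\lfloor s/q'\rfloor\ge2$ samples each and return their average. We have $s'/\kappa\ge\sqrt\beta/2\ge\frac12\log\beta$ and $\log(eqq')\ge\frac12\log\beta$. Hence $\Gamma_0(qq',s')\ge\frac12\log\beta\ge\Gamma/4$, and the argument above applies with $(qq',s')$ in place of $(q,s)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the rate in Theorem~\ref{thm:upper} is optimal. By scaling we may assume $L-\mu=1$. Then $\mu$ equals
\[
\lambda=1/(\kappa-1),\qquad\text{and}\qquad 1/\kappa\le\lambda\le2/\kappa\le1 .
\]
The basic example is scalar. Let $A_i=\lambda+B_i$, where $B_i$ is a Bernoulli variable with unknown mean $p$, so that $A=\lambda+p$.

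This example already explains why averaging ordinary regularized inverses cannot reach~\eqref{eq:mean}. Suppose that a rule $P\ge0$ based on $s$ samples satisfies $m/A\le\EB P\le1/A$ for every $p$. Taking $p=0$ shows that $P\ge m/\lambda$ on the all-zero sample. For $p=1/(2s)$ that sample has probability at least $1/2$, so $m/(2\lambda)\le2s$ and $m\le8s/\kappa$. Algorithm~\ref{alg:local} attains order $\min\{1,sk/\kappa\}$, which is possible only because its outputs can cancel.

\subsection{An Approximation Problem}

Let $Y=(Y_1,\dots,Y_{qT})$ consist of $qT$ blocks of $s$ bits, one block for each worker and round. Write $\EB_p$ for expectation when all bits are independent Bernoulli$(p)$ variables. For a set $I$ of blocks, write $Y_I=(Y_j)_{j\in I}$.

\begin{definition}
A real function $R(p,Y)$ is a \emph{$T$-round residual} if it is a finite sum of terms $p^j\psi(Y_I)$ with $j\le T$ and $|I|\le T$, and if $R(-\lambda,Y)=1$ for all $Y$. The functions $\psi$ are arbitrary. We put $S_R(p)=\EB_p[R(p,Y)^2]$.
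\end{definition}

\begin{lemma}\label{lem:approx}
For all $q,s,\kappa$ and $T\ge1$ there is a probability measure $\rho$, supported on finitely many rational points of $[0,1]$, such that every $T$-round residual satisfies
\[
\int S_R\,d\rho\ge e^{-CT\Gamma}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:approx}. The mean of $R$ is a polynomial in $p$ that equals $1$ at $p=-\lambda$. Because the number of blocks is limited, a small second moment forces this polynomial to grow slowly in a complex neighborhood of $[0,1]$. It then cannot be very small on $[0,1]$.

\subsection{The Number of Rounds}

A span method solves any scalar problem in one round. To obtain a hard instance, we assign one coordinate to every value of $p$ and every outcome of the bits.

\begin{theorem}\label{thm:lower}
For all $q,s,\kappa$ and $T\ge1$ there is a finite-dimensional finite-sum instance of Problem~\eqref{eq:prob}, with $\mu I\preceq A_i\preceq LI$ for all $i$, such that with probability at least $0.99$ over the samples,
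\[
\err(x)\ge e^{-CT\Gamma}\qquad\text{for every }x\in\VM_T .
\]
\end{theorem}

\begin{proof}
Take $\rho$ from Lemma~\ref{lem:approx}. Let $J$ be a common denominator of its atoms, and let $N=50(qsT)^2$. Give
\[
\Omega=\mathrm{supp}(\rho)\times\{0,\dots,J-1\}^N
\]
the product of $\rho$ and the uniform distribution, and write its points as $(p,\xi)$. We identify $\RB^d$ isometrically with $L^2(\Omega)$.

A sample is a uniformly random pair $i=(n,o)$ with $1\le n\le N$ and $0\le o<J$. Define
\[
B_i(p,\xi)=\mathbf 1\{(\xi_n+o)\bmod J<pJ\}.
\]
Let $A_i$ be multiplication by $\lambda+B_i$, and let $a_i$ be the function $\sqrt{\lambda+p}$. The average of $B_{(n,o)}$ over $o$ is exactly $p$. Hence $A$ is multiplication by $\lambda+p$, the minimizer is $x^*=(\lambda+p)^{-1/2}$, and $\|x^*\|_A=1$. For $x=\sqrt{\lambda+p}\,\phi$ we have
\begin{equation}\label{eq:inst}
\nabla F(x)=\sqrt{\lambda+p}\,\big((\lambda+p)\phi-1\big),\qquad
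\err(x)=\big\|1-(\lambda+p)\phi\big\|_{L^2(\Omega)}^2 .
\end{equation}

With probability at least $1-(qsT)^2/(2N)=0.99$, the $qsT$ samples have distinct first entries $n$. Fix such an outcome. For each worker and round, collect the $s$ functions $B_i$ of its samples into one block $Y_j$. As random variables on $\Omega$, these bits are independent Bernoulli$(p)$ variables given $p$.

We claim that every $x\in\VM_t$ equals $\sqrt{\lambda+p}\,\phi$, where $\phi$ is a finite sum of terms $p^j\psi(Y_I)$ with $j\le t-1$ and $|I|\le t$. For $t=0$ the sum is empty. Suppose the claim holds for $t-1$. By~\eqref{eq:inst}, the elements of $\WM_t$ have this form with $j\le t-1$ and $|I|\le t-1$. Also $a_i=-\nabla F(0)\in\WM_t$. Multiply the elements of $\WM_t$ by arbitrary functions of one worker's block and take the span. The resulting space contains $\WM_t$ and is invariant under that worker's matrices, so it contains that worker's subspace. This proves the claim for $t$.

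For $x\in\VM_T$, the function $R=1-(\lambda+p)\phi$ is therefore a $T$-round residual. By~\eqref{eq:inst}, $\err(x)=\int S_R\,d\rho$, and Lemma~\ref{lem:approx} completes the proof.
\end{proof}

\begin{corollary}\label{cor:rounds}
Let $0<\epsilon\le1/2$, and consider span methods that achieve $\EB\,\err\le\epsilon$ on all problems satisfying Assumptions 1 and 2.
\begin{enumerate}
\item The least possible number of rounds is $\Theta\big(1+\Gamma^{-1}\log(1/\epsilon)\big)$.
\item If $q\ge\epsilon^{-C_0}$, the least local sample size for which one round suffices is
\[
\Theta\left(\sqrt\kappa\,\log\frac1\epsilon+\frac{\kappa\log^2(1/\epsilon)}{\log q}\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. With $T=1$ they show that $\Gamma\ge C\log(1/\epsilon)$ is sufficient and $\Gamma\ge c\log(1/\epsilon)$ is necessary. Sufficiency in the second part follows from $\ell\ge\log q\ge C_0\log(1/\epsilon)$, with $C_0\ge1$ large enough. For necessity, the first term of $\Gamma$ gives $s\ge c\sqrt\kappa\log(1/\epsilon)$. If $s\le eq\kappa$, then $\ell\le2\log(eq)$, and the second term of $\Gamma$ gives the other summand. If $s>eq\kappa$, then $s\ge\kappa\log q\ge\kappa\log^2(1/\epsilon)/\log q$ directly.
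\end{proof}

\subsection{Optimal Inversion Bias}

The next result needs no span restriction. An \emph{estimator} is any random matrix $P$ computed from $s$ sampled Hessians, the constants $\mu$ and $L$, and independent randomness. Put $\tilde P=A^{1/2}PA^{1/2}$. The \emph{bias} and \emph{second moment} of the estimator are the suprema of $\|\EB\tilde P-I\|$ and $\|\EB[\tilde P^T\tilde P]\|$ over all problems satisfying Assumptions 1 and 2.

\begin{corollary}\label{cor:bias}
Let $2\le s\le\kappa$ and $e\le K\le\infty$, and put $\Lambda=\sqrt{s\min\{s,\log K\}/\kappa}$. The least bias of an estimator with second moment at most $K$ lies between $ce^{-C\Lambda}$ and $Ce^{-c\Lambda}$. The lower bound holds already for $d=1$.
\end{corollary}

\begin{proof}
For the upper bound, let $k=\lfloor\min\{s/2,(\log K)/13\}\rfloor$. If $k=0$, then $\Lambda\le\sqrt{13}$ and $P=0$ suffices. Otherwise put $b=\lfloor s/(2k)\rfloor$. Since $s\le\kappa$, Eqn.~\eqref{eq:gamma} gives $\gamma\ge c\Lambda$. If $\gamma<1$, then $P=0$ again suffices. If $\gamma\ge1$, Theorem~\ref{thm:local} gives bias at most $2e^{-\gamma}$ and second moment at most $(5/3)^2e^{11k}\le K$.

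For the lower bound, use the scalar example. Averaging over the estimator's own randomness keeps the bias and does not increase the second moment, so we may assume that $P$ is a function of $s$ bits. It takes finitely many values, so its second moment $K'\le K$ on this example is finite. For any $q$, the function
\[
R(p,Y)=1-\frac{\lambda+p}q\sum_{j=1}^qP(Y_j)
\]
is a one-round residual with $S_R\le\mathrm{bias}^2+K'/q$. Lemma~\ref{lem:approx} gives
\[
\mathrm{bias}^2\ge e^{-C\Gamma}-K'/q .
\]
Letting $q\to\infty$ yields $\mathrm{bias}^2\ge e^{-Cs/\sqrt\kappa}$, which settles the case $\log K\ge s$.

If $\log K<s$, take $q=\lceil C_1K^2\rceil$. Since $\Gamma\le\sqrt{\log(eq)}$, we have $e^{-C\Gamma}\ge e^{-C^2}(eq)^{-1/4}$. On the other hand, $K'/q\le(C_1q)^{-1/2}$. For $C_1$ large enough this gives $\mathrm{bias}^2\ge\frac12e^{-C\Gamma}$. Finally, $\Gamma\le\sqrt{s\log(eq)/\kappa}=O(\Lambda)$.
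\end{proof}

\section{Conclusion}

We have determined the round complexity of distributed sub-sampled Newton methods on quadratics. When local samples are small, $q$ workers with $s$ samples each are worth about one worker with $s\min\{s,\log(eq)\}$ samples, as long as that number is at most $\kappa$. The gain comes from momentum that accelerates only the expected local iterate, and no span method gains more.

The result has limits. The constants are large, so we make no claim about practical speed. The method needs fresh samples in each round. The instance in Theorem~\ref{thm:lower} has exponential dimension and component Hessians of high rank. We do not know whether the multi-round bound is tight for rank-one components, or whether the gain from many workers persists for general smooth and strongly convex losses.

\appendix

\section{Proof of Lemma~\ref{lem:server}}\label{app:server}

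\begin{proof}
For the first part, condition on $\Delta=x^{(t)}-x^*$. Separating mean and variance,
\[
\EB\|x^{(t+1)}-x^*\|_A^2=\|(I-GA)\Delta\|_A^2+\EB\|(\bar P-G)A\Delta\|_A^2 .
\]
The first term is at most $\delta^2\|\Delta\|_A^2$. Since $A\preceq(1+\delta)G^{-1}$, the second is at most $(1+\delta)v\|A\Delta\|_G^2\le(1+\delta)^2v\|\Delta\|_A^2$.

For the second part, multiply all iterates and $x^*$ by $G^{-1/2}$ and keep their names. The objective becomes $f(x)=F(G^{1/2}x)-\min F$, whose Hessian lies between $mI$ and $2I$. Consider one step, condition on the past, and put $g=\nabla f(y)$. The direction in~\eqref{eq:mom} becomes $\hat g=G^{-1/2}\bar PG^{-1/2}g$. By~\eqref{eq:var}, $\EB\hat g=g$ and $\EB\|\hat g\|^2\le(1+v)\|g\|^2$. Therefore
\begin{equation}\label{eq:A1}
\EB f(x^+)\le f(y)-h\|g\|^2+h^2(1+v)\|g\|^2=f(y)-\tfrac h2\|g\|^2 .
\end{equation}
We have $\tau\le1$, $\tau^2(1+v)/m=h$ and $\tau(z-y)=y-x$. Expanding the square and using convexity of $\|\cdot\|^2$ gives
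\begin{align}
\tfrac m2\EB\|z^+-x^*\|^2\le{}&\tfrac m2(1-\tau)\|z-x^*\|^2+\tfrac m2\tau\|y-x^*\|^2\notag\\
&-\tau\langle g,y-x^*\rangle+(1-\tau)\langle g,x-y\rangle+\tfrac h2\|g\|^2 .\label{eq:A2}
\end{align}
Strong convexity gives $\langle g,y-x^*\rangle\ge f(y)+\frac m2\|y-x^*\|^2$, and convexity gives $\langle g,x-y\rangle\le f(x)-f(y)$. Put $\Phi=f(x)+\frac m2\|z-x^*\|^2$. Adding~\eqref{eq:A1} and~\eqref{eq:A2}, we obtain $\EB\Phi^+\le(1-\tau)\Phi$. Initially $\Phi\le2f(0)$, and the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:Q}}\label{app:Q}

\begin{proof}
By independence, $\bar w_j=\EB w_j$ equals $\varphi_j(A)g$, where $\varphi_j(\alpha)=\big(1-(1-\alpha/L)^j\big)/\alpha$. For $0\le x\le1$,
\[
\frac{jx}{1+jx}\le1-(1-x)^j\le\min\{1,jx\}\le\frac{2jx}{1+jx}.
\]
Hence, for $0<\alpha\le L$ and $1\le j\le b$,
\[
\frac{j/b}{\alpha+L/b}\le\frac1{\alpha+L/j}\le\varphi_j(\alpha)\le\frac2{\alpha+L/b}.
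\]
Since $\bar Q=\frac1{2b}\sum_{j=1}^b\varphi_j(A)$, this proves the bounds on $\bar Q$.

Assume $\|g\|_{M^{-1}}=1$. Then $\|\bar w_j\|_A^2\le\|\bar w_j\|_M^2\le4$ for $j\le b$. Put $\tilde w_j=w_j-\bar w_j$ and $\Sigma=\EB(A_i-A)^2\preceq LA-A^2$. For the analysis, extend the recursion in~\eqref{eq:Q} by one step. We have $\tilde w_1=0$ and
\[
\tilde w_{j+1}=(I-A/L)\tilde w_j-(A_j-A)w_j/L .
\]
The last term has conditional mean zero, and $\EB[w_j^T\Sigma w_j]=\EB[\tilde w_j^T\Sigma\tilde w_j]+\bar w_j^T\Sigma\bar w_j$. Also $(I-A/L)^2+\Sigma/L^2\preceq I-A/L$. Thus
\[
L\,\EB\|\tilde w_{j+1}\|^2\le L\,\EB\|\tilde w_j\|^2-\EB\|\tilde w_j\|_A^2+4\qquad(1\le j\le b).
\]
Summing gives $L\,\EB\|\tilde w_j\|^2\le4b$ for all $j\le b$, and $\sum_{j=1}^b\EB\|\tilde w_j\|_A^2\le4b$. Consequently $\frac1b\sum_{j=1}^b\EB\|\tilde w_j\|_M^2\le8$. By convexity,
\[
\EB\|Qg\|_M^2=\|\bar Qg\|_M^2+\frac14\EB\Big\|\frac1b\sum_{j=1}^b\tilde w_j\Big\|_M^2\le1+2=3 .
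\]
Finally, $M^{-1}\preceq A^{-1}$ and $M^{-1}\preceq(b/L)I$, so
\[
\EB\|\hat Au\|_{M^{-1}}^2=\|Au\|_{M^{-1}}^2+\frac1b\EB\|(A_i-A)u\|_{M^{-1}}^2\le\|u\|_A^2+\frac{u^T\Sigma u}L\le2\|u\|_M^2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

We need three tools. In this appendix $\mathrm i$ is the imaginary unit.

\paragraph{Interpolation.}
Let $p_0<\dots<p_T$ be equally spaced with $p_T-p_0=w$, and let $\mathcal L_0,\dots,\mathcal L_T$ be their Lagrange polynomials. If $z\in\mathbb C$ and $|z-p_l|\le D$ for all $l$, then
\begin{equation}\label{eq:lagrange}
\sum_{l=0}^T|\mathcal L_l(z)|\le\sum_{l=0}^T\frac{(DT/w)^T}{l!\,(T-l)!}=\frac{(2DT/w)^T}{T!}\le\left(\frac{2eD}w\right)^T.
\end{equation}

\paragraph{Poisson's formula.}
Let $U$ be an open horizontal strip or the upper half-plane, and let $\zeta_0\in U$. There is a probability measure $\varpi$ on $\partial U$, the harmonic measure, such that $f(\zeta_0)=\int f\,d\varpi$ for every entire function $f$ bounded on $U$ \cite{ransford}. In particular,
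\begin{equation}\label{eq:poisson}
|f(\zeta_0)|^2\le\int|f|^2\,d\varpi .
\end{equation}

\paragraph{Change of measure.}
For $z\in\mathbb C$ define
\[
\EB_z\psi=\sum_Y\psi(Y)\,z^{|Y|}(1-z)^{qsT-|Y|},
\]
where $|Y|$ is the number of ones in $Y$. This is the polynomial extension of $\EB_p\psi$.

\begin{lemma}\label{lem:change}
Let $\psi$ be a sum of real functions, each depending on at most $T$ of the $qT$ blocks. For $0<p<1$ and $z\in\mathbb C$,
\[
|\EB_z\psi|^2\le(eq)^T\exp\left(\frac{sT|z-p|^2}{p(1-p)}\right)\EB_p[\psi^2].
\]
\end{lemma}

\begin{proof}
For one bit $B$, the ratio of its weights under $z$ and $p$ is $1+\frac{(z-p)(B-p)}{p(1-p)}$. Let $1+\Delta_j$ be the product of these ratios over block $j$. Under $\EB_p$ the variables $\Delta_j$ are independent with mean zero, and $\chi=\EB_p|\Delta_j|^2$ satisfies
\[
1+\chi=\left(1+\frac{|z-p|^2}{p(1-p)}\right)^s.
\]
With $\Delta_I=\prod_{j\in I}\Delta_j$, we have $\EB_z\psi=\sum_I\EB_p[\psi\Delta_I]$. If $|I|>T$, each summand of $\psi$ is independent of some block in $I$, so the term vanishes. The variables $\Delta_I$ are orthogonal with $\EB_p|\Delta_I|^2=\chi^{|I|}$. By the Cauchy--Schwarz inequality,
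\[
|\EB_z\psi|^2\le\EB_p[\psi^2]\sum_{j=0}^T\binom{qT}j\chi^j\le\EB_p[\psi^2]\,(eq)^T(1+\chi)^T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We first construct a probability measure $\rho_0$ on $[0,1]$, independent of $R$, such that $\int S_R\,d\rho_0\ge e^{-CT\Gamma}$. We discretize it at the end.

Let $\bar R(z)=\EB_z[R(z,\cdot)]$. This is a polynomial of degree at most $(s+1)T$, and
\[
\bar R(-\lambda)=1,\qquad|\bar R(p)|^2\le S_R(p)\quad(0\le p\le1).
\]
Put $y_0=\operatorname{arsinh}\sqrt\lambda$. Then $0<y_0<\sqrt\lambda$ and $\sin^2(\mathrm iy_0)=-\lambda$.

\paragraph{Case 1: $\ell>s$.}
Here $\Gamma=s/\sqrt\kappa$. The function
\[
f(\zeta)=e^{2\mathrm i(s+1)T\zeta}\,\bar R(\sin^2\zeta)
\]
is a polynomial in $e^{2\mathrm i\zeta}$, so it is bounded on the upper half-plane. Apply~\eqref{eq:poisson} at $\zeta_0=\mathrm iy_0$, and let $\rho_0$ be the image of $\varpi$ under $\sin^2$. We obtain
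\[
\int S_R\,d\rho_0\ge e^{-4(s+1)Ty_0}\ge e^{-CTs/\sqrt\kappa}.
\]

\paragraph{Case 2: $\lambda s\le\ell\le s$.}
Here $\Gamma=\sqrt{s\ell/\kappa}$. Put $y=\sqrt{\ell/s}$, so that $y_0<y\le1$. We bound $\bar R(\sin^2\zeta)$ on the line $\operatorname{Im}\zeta=y$.

Let $\zeta=u+\mathrm iy$, $z=\sin^2\zeta$ and $p=\sin^2u$. Then
\[
z-p=-\cos(2u)\sinh^2y+\tfrac{\mathrm i}2\sin(2u)\sinh(2y).
\]
Since $y\le1$ and $|\sin 2u|=2\sqrt{p(1-p)}$, it follows that
\[
|z-p|\le4y\big(y+\sqrt{p(1-p)}\big).
\]
Suppose $p\le1/2$. Put $w=y(y+\sqrt p)/16$, and take equally spaced nodes $p_0,\dots,p_T$ from $p+w$ to $p+2w$. They satisfy $p+y^2/16\le p_l\le3/4$. Therefore
\begin{equation}\label{eq:nodes}
|z-p_l|\le66w,\qquad p_l(1-p_l)\ge\frac{2w^2}{y^2},
\end{equation}
where the second bound uses $p_l(1-p_l)\ge(p+y^2)/64\ge(y+\sqrt p)^2/128$. If $p>1/2$, take $w$ and the nodes constructed for $1-p$ and reflect the nodes about $1/2$. Then~\eqref{eq:nodes} still holds.

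Since $R$ has degree at most $T$ in its first argument,
\[
\bar R(z)=\sum_{l=0}^T\mathcal L_l(z)\,\EB_z[R(p_l,\cdot)].
\]
Let $\rho_\zeta$ be the uniform distribution on the nodes. By~\eqref{eq:lagrange}, Lemma~\ref{lem:change}, \eqref{eq:nodes} and $sy^2=\ell$,
\[
|\bar R(z)|^2\le(132e)^{2T}(eq)^Te^{2178\,\ell T}\max_lS_R(p_l)\le e^{C_2\ell T}\int S_R\,d\rho_\zeta .
\]
The last step uses $T+1\le2^T$ and $\ell\ge\log(eq)\ge1$. For real $\zeta$, let $\rho_\zeta$ be the point mass at $\sin^2\zeta$.

Now define
\[
f(\zeta)=\exp\left(\frac{\mathrm iC_2\ell T\zeta}{2y}\right)\bar R(\sin^2\zeta).
\]
This entire function is bounded on the strip $0<\operatorname{Im}\zeta<y$. On both boundary lines it satisfies $|f(\zeta)|^2\le\int S_R\,d\rho_\zeta$. Apply~\eqref{eq:poisson} at $\mathrm iy_0$, and let $\rho_0=\int\rho_\zeta\,d\varpi(\zeta)$. We obtain
\[
\int S_R\,d\rho_0\ge e^{-C_2\ell Ty_0/y}\ge e^{-C_2T\sqrt{\lambda s\ell}}\ge e^{-\sqrt2\,C_2T\Gamma}.
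\]

\paragraph{Case 3: $\ell<\lambda s$.}
Here $s>\ell\kappa/2$, so $\Gamma\ge\ell/\sqrt2$. Put $w=\frac14\sqrt{\lambda/s}$. Since $\lambda s>1$, we have $w\le\lambda/4$. Take equally spaced nodes $p_0,\dots,p_T$ from $\lambda/4$ to $\lambda/4+w$, and let $\rho_0$ be uniform on them. They satisfy
\[
|p_l+\lambda|\le\frac{3\lambda}2,\qquad\frac{|p_0-p_l|^2}{p_l(1-p_l)}\le\frac{8w^2}\lambda=\frac1{2s}.
\]
We have
\[
1=\EB_{p_0}[R(-\lambda,\cdot)]=\sum_{l=0}^T\mathcal L_l(-\lambda)\,\EB_{p_0}[R(p_l,\cdot)].
\]
By~\eqref{eq:lagrange} and Lemma~\ref{lem:change},
\[
1\le(144e^2\lambda s)^T(eq)^Te^{T/2}(T+1)\int S_R\,d\rho_0 .
\]
Since $eq\lambda s\le2e^\ell$, this gives $\int S_R\,d\rho_0\ge e^{-C_3T\ell}\ge e^{-\sqrt2\,C_3T\Gamma}$.

\paragraph{Discretization.}
Let $\rho_1$ be the mixture that gives weight $e^{-T\Gamma}$ to $\rho_0$ and the remaining weight to the uniform distribution on $[0,1]$. Since $S_R\ge0$ on $[0,1]$, the bound holds for $\rho_1$ with $C$ increased by one.

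Every $S_R$ is a polynomial of degree at most $D=2T+qsT$. Let $\mathcal K$ be the convex hull of the curve $\{(p,p^2,\dots,p^D):0\le p\le1\}$. A nonzero polynomial that is nonnegative on $[0,1]$ has positive integral under $\rho_1$. Hence the moment vector of $\rho_1$ lies on no supporting hyperplane of $\mathcal K$, and so it is an interior point. The convex hull of the points of the curve with rational $p$ has closure $\mathcal K$, and therefore has the same interior. Thus some probability measure $\rho$ on finitely many rational points has the same moments as $\rho_1$ up to degree $D$. It satisfies $\int S_R\,d\rho=\int S_R\,d\rho_1$ for every $T$-round residual, which completes the proof.
\end{proof}

\end{document}
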